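\documentclass[a4paper,10pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round,comma]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title[Small Reformulations of Integer Minkowski Programs]
{Small Reformulations of Integer Minkowski Programs\\ and of Survivable Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eisenschmidt, K\"oppe and Laugier turn an integer Minkowski program into an integer linear program with one variable for each member of a finite generating set and one inequality for each functional. For the fibers of an integer matrix with $d$ rows and entries bounded by~$\Delta$, known results bound the number of these variables by $2^{O(d\Delta)^d}$, and we show that $2^{\Delta^d/2}-1$ can be necessary. We prove a more general reformulation theorem that needs no generating set. It applies to all mixed-integer fibers and uses at most $(24d\Delta)^{d(d+1)}$ variables, still with one inequality per functional. The exponent $d(d+1)$ of $\Delta$ is optimal. For survivable network design, the number of variables drops from doubly exponential to singly exponential in the size of the network.
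\end{abstract}

\maketitle

\section{Introduction}

Suppose that an operator has to buy capacities for the links of a communication network. The traffic must remain routable in each of a long list of failure scenarios, and some or all of it must be routed in whole units. The direct model has one copy of the routing variables for each scenario. When the scenarios are very numerous, or change from one planning run to the next, one would like to have a formulation whose variables depend on the network alone. For fractional routings, formulations without routing variables can be based on metric inequalities \citep{SD94}.

\citet{EKL06} found such a formulation for integral routings as well. They attach to each vector $z$ of capacities and demands the set $\A(z)$ of feasible routings, and they express survivability through Minkowski-additive, antitone functionals of this set. They call the resulting problems \emph{integer Minkowski programs}. Their main theorem assumes that finitely many of the sets $\A(z)$ generate all others by Minkowski addition. It then provides an integer linear program with one variable per generator and one inequality per functional. The variables do not depend on the functionals, and we call a reformulation with this property \emph{universal}.

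Finite generating sets exist for the fibers $\{x\in\Z^n_+:Ax=b\}$ of an integer matrix \citep{Mac01,EHK11} and for polytopes with a fixed matrix and integral right-hand sides \citep{HKW03}. \citet{EKL06} give no bound on the size of their programs, and they expect them to be very large. Bounds follow from later work on block-structured integer programs. Let $A$ have $d$ rows and entries of absolute value at most $\Delta$. A lemma of \citet{Kle22}, sharpened by \citet{CEPVW21}, allows one to split each fiber into fibers whose right-hand sides have norm $2^{O(d\Delta)^d}$; see the faithful decompositions of \citet{CKLPP25} and \citet[Lemma~7]{LL26}. This gives a universal reformulation with $2^{O(d\Delta)^d}$ variables.

A related approach fixes the residue of the right-hand side modulo one large number. On each residue class, feasibility becomes a polyhedral condition \citep{CKLPP25}, the integer hull has a description that is affine in the right-hand side \citep{ER25}, and value functions become convex. The best modulus we know of is $2^{O((\sqrt d\Delta)^d)}$, due to \citet{Lig26}, who also notes that $2^{\Omega(\Delta^d)}$ is necessary. Both approaches are therefore exponential in $\Delta$, already for one row, and doubly exponential in~$d$.

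\subsection*{Contribution of this paper}
We replace generating sets by a more general structure, which we call an \emph{atlas}, and prove the reformulation theorem for atlases (Theorem~\ref{thm:atlas}). For the fibers of $A$, with any mixture of integer and continuous variables, we obtain the following results.
\begin{enumerate}[\rm(i)]
\item There is a universal integer linear reformulation with at most
\[
(24d\Delta)^{d(d+1)}
\]
non-negative variables and at most as many equations (Theorem~\ref{thm:main}). This is our main result. The reformulation can be computed in time polynomial in this bound and in the size of $A$ (Corollary~\ref{cor:compute}).
\item For each matrix, the least number of variables in a universal reformulation is exactly the dimension of the space spanned by its value functions (Theorem~\ref{thm:exact}).
\item This dimension is at least $\lfloor\Delta/1280\rfloor^{d(d+1)}$ for some matrices (Theorem~\ref{thm:lower}). For each fixed $d$, the optimal number of variables is thus $\Theta(\Delta^{d(d+1)})$ in the worst case.
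\item No choice of generating set achieves (i): some matrices need $2^{\Delta^d/2}-1$ generators (Theorem~\ref{thm:gen}). A doubly exponential number of generators is needed even in network design (Theorem~\ref{thm:netlower}).
\end{enumerate}

The idea is visible for $A=(1,2,\dots,\Delta)$. For large $b$, each value function of this matrix is the sum of a linear function and a function of period at most $\Delta$ \citep{Gom65}. A Minkowski decomposition has to respect all these periods at once, which brings in $\lcm(1,\dots,\Delta)$. We keep a separate decomposition of $b$ for each period, and we add linear equations saying that all of them decompose the same~$b$. Each value function is read from the decomposition that suits it, so no common period is needed.

\subsection*{Outline}
Section~\ref{sec:imp} defines universal reformulations and atlases and contains the general reformulation theorem. In Section~\ref{sec:mixed} we construct a small atlas for mixed-integer fibers. Section~\ref{sec:lower} gives the lower bounds, which hold already for pure integer fibers. Section~\ref{sec:net} treats survivable networks.

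\section{Integer Minkowski programs and atlases}\label{sec:imp}

\subsection{Definitions and first results}
Let $\A\colon\Z^d\to2^{\R^n}$ be \emph{superadditive}, that is, $\A(z)+\A(z')\subseteq\A(z+z')$ for all $z,z'$, and let $0\in\A(0)$. Then
\[
D=\{z\in\Z^d:\A(z)\neq\emptyset\}
\]
is a monoid. Let $\mathcal S$ be the family of all finite Minkowski sums of sets $\A(z)$ with $z\in D$. Its neutral element is $\A(0)$, which we take as the value of an empty sum. For $p\in\Z_+$, the set $pS$ is the Minkowski sum of $p$ copies of $S$.

\begin{Definition}
A functional $\kappa\colon\mathcal S\to\R$ is \emph{admissible} if it is Minkowski-additive and antitone: $\kappa(S+T)=\kappa(S)+\kappa(T)$, and $S\subseteq T$ implies $\kappa(S)\ge\kappa(T)$. We abbreviate $\kappa(\A(z))$ to $\kappa(z)$. A \emph{(mixed-)integer Minkowski program} is a problem
\begin{equation}\label{IMP}
\begin{aligned}
\min\quad&W^Tz\\
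\mathrm{s.t.}\quad&Bz=v,\\
&\kappa^i(z)+h_i^Tz\le\delta_i&&\text{for }i=1,\dots,k,\\
&z\in D,
\end{aligned}
\end{equation}
with admissible functionals $\kappa^1,\dots,\kappa^k$.
\end{Definition}

An admissible functional satisfies $\kappa(0)=0$ and
\begin{equation}\label{subadd}
\kappa\Bigl(\sum_j\lambda_jz^j\Bigr)\le\sum_j\lambda_j\kappa(z^j)
\qquad\text{for }z^j\in D,\ \lambda_j\in\Z_+ .
\end{equation}
Functionals that take the value $+\infty$ are treated in Remark~\ref{rem:infinite}.

\begin{Remark}
\citet{EKL06} define functionals on the sets $\A(z)$ only, but their proof also applies them to Minkowski sums. The larger domain $\mathcal S$ is needed for their theorem. For the integer fibers of $A=(1,2)$, the function $b\mapsto-(b\bmod2)$ is additive and antitone as long as only fibers are compared. It never takes the value $-2$, although the corresponding linear form in the multiplicities of the generators $1$ and $2$ does.
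\end{Remark}

\begin{Definition}\label{def:universal}
A \emph{universal reformulation} of $\A$ with $N$ variables consists of a set $F\subseteq\R^N$, a linear map $\pi\colon\R^N\to\R^d$, and a linear form $\ell_\kappa$ for every admissible $\kappa$. We require that, for every program~\eqref{IMP}, the image under $\pi$ of
\[
\{\lambda\in F: B\pi(\lambda)=v,\ \ \ell_{\kappa^i}(\lambda)+h_i^T\pi(\lambda)\le\delta_i\text{ for }i=1,\dots,k\}
\]
is the feasible set of~\eqref{IMP}. The reformulation is \emph{integer linear} if $F$ is the set of integer points of a rational polyhedron.
\end{Definition}

The requirement holds whenever the following two conditions do.
\begin{enumerate}[\rm(U1)]
\item For each $z\in D$ there is $\lambda\in F$ with $\pi(\lambda)=z$ and $\ell_\kappa(\lambda)=\kappa(z)$ for all admissible~$\kappa$.
\item Each $\lambda\in F$ satisfies $\pi(\lambda)\in D$ and $\kappa(\pi(\lambda))\le\ell_\kappa(\lambda)$ for all admissible~$\kappa$.
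\end{enumerate}

\begin{Definition}
Let $V$ be the space of real functions on $D$ spanned by the coordinates $z_1,\dots,z_d$ and by the functions $z\mapsto\kappa(z)$ with $\kappa$ admissible. The \emph{rank} of $\A$ is $\rho(\A)=\dim V$.
\end{Definition}

\begin{Lemma}\label{lem:rank}
Every universal reformulation of $\A$, integer linear or not, has at least $\rho(\A)$ variables.
\end{Lemma}

\begin{proof}
Take $s$ linearly independent functions among the given generators of $V$, and $s$ points of $D$ at which their matrix of values is nonsingular. Let $\kappa^1,\dots,\kappa^k$ be the functionals among these functions, and let $z$ be one of the points. Apply Definition~\ref{def:universal} with $B=0$, $v=0$, $h_i=0$ and $\delta_i=\kappa^i(z)$. It gives $\lambda\in F$ with $\pi(\lambda)=z$ and $\ell_{\kappa^i}(\lambda)\le\kappa^i(z)$ for all $i$. A second application, with $\delta_i=\ell_{\kappa^i}(\lambda)$, shows that equality holds. The nonsingular matrix therefore consists of the values of $s$ linear forms at $s$ points of $\R^N$, so $s\le N$.
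\end{proof}

\subsection{Reformulation without a generating set}

\begin{Definition}\label{def:atlas}
Let $\Phi\colon D\to\Z^N_+$ be any map.
\begin{enumerate}[\rm(i)]
\item A \emph{chart} of $\Phi$ is a matrix $Z$ with columns $Z_1,\dots,Z_N\in D$ such that $Z\Phi(z)=z$ for all $z\in D$. It \emph{resolves} a functional $\kappa$ if
\[
\kappa(z)=\sum_{j=1}^N\Phi_j(z)\,\kappa(Z_j)\qquad\text{for all }z\in D .
\]
\item A nonempty class $\mathcal K$ of admissible functionals is \emph{determining} if every inequality $\sum_j\alpha_j\kappa(z^j)\ge0$, with $\alpha_j\in\Q$ and $z^j\in D$, that holds for all $\kappa\in\mathcal K$ holds for all admissible $\kappa$.
\item The map $\Phi$ is an \emph{atlas of size $N$} if there is a determining class in which each member is resolved by some chart of $\Phi$. The chart may depend on the member.
\end{enumerate}
\end{Definition}

An atlas may have far more than $N$ charts, but at most $N$ linear equations are needed to make them all agree. This way of discarding redundant equations is borrowed from the factorization theorem of \citet{Yan91}.

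\begin{Theorem}\label{thm:atlas}
Let $\Phi$ be an atlas of size $N$, let $Z$ be one of its charts, and let $L=\{\lambda\in\R^N:E\lambda=0\}$ be the linear span of $\Phi(D)$, where $E$ is an integer matrix with at most $N$ rows. For every admissible $\kappa$ there is a linear form $\ell_\kappa$ with $\ell_\kappa(\Phi(z))=\kappa(z)$ for all $z\in D$. With any such forms, $F=L\cap\Z^N_+$ and $\pi(\lambda)=Z\lambda$ satisfy {\rm(U1)} and {\rm(U2)}. Hence \eqref{IMP} is equivalent to the integer linear program
\begin{equation}\label{ILP}
\begin{aligned}
\min\quad&W^TZ\lambda\\
\mathrm{s.t.}\quad&E\lambda=0,\quad BZ\lambda=v,\\
&\ell_{\kappa^i}(\lambda)+h_i^TZ\lambda\le\delta_i&&\text{for }i=1,\dots,k,\\
&\lambda\in\Z^N_+ .
\end{aligned}
\end{equation}
\end{Theorem}

\begin{proof}
Let $\mathcal K$ be a determining class as in Definition~\ref{def:atlas}(iii). Choose $z^1,\dots,z^s\in D$ such that the vectors $\Phi(z^j)$ form a basis of $L$. For admissible $\kappa$, let $\ell_\kappa$ be a linear form with $\ell_\kappa(\Phi(z^j))=\kappa(z^j)$ for $j=1,\dots,s$.

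Let $z\in D$ and write $\Phi(z)=\sum_j\alpha_j\Phi(z^j)$ with $\alpha_j\in\Q$. Every $\kappa\in\mathcal K$ is a linear function of $\Phi$, so it satisfies $\kappa(z)=\sum_j\alpha_j\kappa(z^j)$. Since $\mathcal K$ is determining, this equation holds for all admissible $\kappa$. Thus $\ell_\kappa(\Phi(z))=\kappa(z)$, and (U1) holds with $\lambda=\Phi(z)$.

Now let $\lambda\in F$, and write $\lambda=\sum_j\alpha_j\Phi(z^j)$ with $\alpha_j\in\Q$. The point $z=Z\lambda$ lies in the monoid $D$. Let $\kappa\in\mathcal K$ be resolved by the chart $Z'$. All charts agree on $\Phi(D)$, and hence on $L$, so $Z'\lambda=z$. By~\eqref{subadd},
\[
\kappa(z)\le\sum_{i=1}^N\lambda_i\kappa(Z'_i)
=\sum_{j=1}^s\alpha_j\sum_{i=1}^N\Phi_i(z^j)\kappa(Z'_i)
=\sum_{j=1}^s\alpha_j\kappa(z^j).
\]
Since $\mathcal K$ is determining, the inequality between the outer terms holds for all admissible~$\kappa$. The last term equals $\ell_\kappa(\lambda)$, which proves (U2).
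\end{proof}

\begin{Example}
A \emph{generating set} is a finite set $\{\bar z^1,\dots,\bar z^N\}\subseteq D$ such that each $z\in D$ has multiplicities $\Phi(z)\in\Z^N_+$ with
\[
z=\sum_j\Phi_j(z)\,\bar z^j\qquad\text{and}\qquad\A(z)=\sum_j\Phi_j(z)\,\A(\bar z^j).
\]
Then $\Phi$ is an atlas, and the single chart $(\bar z^1,\dots,\bar z^N)$ resolves all admissible functionals. With $\ell_\kappa(\lambda)=\sum_j\lambda_j\kappa(\bar z^j)$, inequality~\eqref{subadd} shows that the equations $E\lambda=0$ may be omitted. This is the reformulation theorem of \citet{EKL06}.
\end{Example}

\begin{Remark}\label{rem:LP}
The linear relaxation does not become weaker when a generating set is replaced by an atlas. The rational cone $L\cap\R^N_+$ is generated by its integer points. So (U1) and (U2) imply that
\[
\{(Z\lambda,t):\lambda\in L\cap\R^N_+,\ t_i\ge\ell_{\kappa^i}(\lambda)\text{ for all }i\}
\]
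is the conic hull of $\{(z,t):z\in D,\ t_i\ge\kappa^i(z)\text{ for all }i\}$. The same argument applies to a generating set, so both relaxations have the same optimal value.
\end{Remark}

\section{The mixed-integer case: A small atlas}\label{sec:mixed}

Let $\Delta$ be a positive integer, and let $A\in\Z^{d\times n}$ have columns $a_1,\dots,a_n$ with $\|a_i\|_\infty\le\Delta$. Fix a set $I\subseteq\{1,\dots,n\}$. For $b\in\Z^d$ we put
\begin{equation}\label{fiber}
P(b)=\{x\in\R^n_+:Ax=b\},\qquad
\A(b)=\{x\in P(b):x_i\in\Z\text{ for }i\in I\}.
\end{equation}
The \emph{fibers} $\A(b)$ need not be bounded. The mapping $\A$ is superadditive, and $D$ contains $0$ and all columns of $A$. We use the constants
\[
K=(2d+1)(2d\Delta+1)^d,\qquad H=3d^2K\Delta .
\]
Note that $A$ has at most $K$ distinct columns.

\subsection{Functionals on fibers}
Let $R=P(0)$ and $R_\Z=R\cap\Z^n$, and let $C=\{c\in\R^n:c^Tx\ge0\text{ for all }x\in R\}$. Every $S\in\mathcal S$ has the form
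\begin{equation}\label{meyer}
S=(Q_1\cup\dots\cup Q_t)+R_\Z\qquad\text{with nonempty rational polytopes }Q_i .
\end{equation}
For fibers this is the argument of \citet{Mey74}. Write $P(b)=Q+\sum_j\R_+r^j$ with a rational polytope $Q$ and integer generators $r^j$ of $R$. Subtracting integer multiples of the $r^j$ moves each point of $\A(b)$ into $\A(b)\cap(Q+\sum_j[0,1]r^j)$, which is a finite union of rational polytopes. The form~\eqref{meyer} is preserved by Minkowski sums.

In particular, $\conv S$ is a rational polyhedron with recession cone $R$. For each $c\in C$ we obtain an admissible functional, the \emph{value function}
\[
\kappa_c(S)=\min\{c^Tx:x\in S\}.
\]
The next proof is a cancellation argument in the spirit of \citet{Rad52}.

\begin{Lemma}\label{lem:compare}
Let $S,T\in\mathcal S$ satisfy $\kappa_c(S)\ge\kappa_c(T)$ for all $c\in C$. Then $\kappa(S)\ge\kappa(T)$ for all admissible $\kappa$. Consequently, the class $\{\kappa_c:c\in C\}$ is determining.
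\end{Lemma}

\begin{proof}
Every inequality $c^Tx\ge\beta$ that is valid for $\conv T$ has $c\in C$, so $S\subseteq\conv T$. Write $S$ as in~\eqref{meyer}, and let $\nu$ be the number of pairs $(i,v)$ in which $v$ is a vertex of $Q_i$. Each such $v$ is a rational point of $\conv T$. It is therefore a rational convex combination of points of $T$ plus a rational vector of $R$. Clearing denominators, we find an integer $p\ge1$ such that $pv$ lies in the Minkowski sum $pT$ for all these $v$.

Put $m=p(\nu+1)$. The points of $mS$ are exactly the vectors
\[
r+\sum_{(i,v)}\mu_{iv}v,
\]
where $r\in R_\Z$, $\mu\ge0$, and the numbers $\sum_v\mu_{iv}$ are integers with total $m$. In such a representation, some $\mu_{iv}$ is at least $p$. Decreasing it by $p$ gives a point of $(m-p)S$. Hence $mS\subseteq(m-p)S+pT$, and so
\[
m\kappa(S)\ge(m-p)\kappa(S)+p\kappa(T).
\]
This proves the first assertion. For the second, scale the $\alpha_j$ of Definition~\ref{def:atlas}(ii) to integers, and take $S=\sum_{\alpha_j>0}\alpha_j\A(z^j)$ and $T=\sum_{\alpha_j<0}|\alpha_j|\A(z^j)$.
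\end{proof}

\subsection{Cells of right-hand sides}

\begin{Definition}
A \emph{cell} is a pair $(r,\tau)$, where the \emph{root} $r$ lies in $D$ and $\tau\subseteq\Z^d$ is a linearly independent, possibly empty, set of columns of $A$. We identify the cell with the subset
\[
\Bigl\{r+\sum_{a\in\tau}u_aa:u\in\Z_+^\tau\Bigr\}
\]
of $D$. A cell $(r',\tau')$ is a \emph{subcell} of $(r,\tau)$ if $r'$ lies in $(r,\tau)$ and $\tau'\subseteq\tau$. A functional $\kappa$ \emph{splits} on $(r,\tau)$ if
\[
\kappa\Bigl(r+\sum_{a\in\tau}u_aa\Bigr)=\kappa(r)+\sum_{a\in\tau}u_a\kappa(a)\qquad\text{for all }u\in\Z_+^\tau .
\]
\end{Definition}

A functional that splits on a cell also splits on each subcell. We shall partition $D$ into cells on which a given value function splits. For one cost vector and pure integer fibers, partitions of this kind are classical: they come from decompositions of initial ideals in the sense of \citet{Sta82}, and they are closely related to group relaxations and standard pairs \citep{Gom65,HT99}. Our task is to draw the cells for all cost vectors from one small supply.

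Fix $c\in C$. Let $\prec$ be the order on $\R^n$ that compares the vectors $(c^Tx,x_1,\dots,x_n)$ lexicographically. All $r\in R$ satisfy $r\succeq0$. So for $b\in D$ the sets $\A(b)$ and $P(b)$ have least elements, which we denote by $x(b)$ and $y(b)$. The columns in the support of $y(b)$ are linearly independent, and so are the columns belonging to the nonzero continuous entries of $x(b)$. Otherwise one could move in both directions along a vector of $\ker A$.

The following proximity bound adapts the argument of \citet{EW20} to mixed-integer fibers. The division into runs is as in \citet[Lemma~A.5]{CMZ26}. We use the Steinitz lemma in the form of \citet{GS80}: for any norm on $\R^d$, vectors of norm at most $\Delta$ with sum zero can be ordered so that all partial sums have norm at most $d\Delta$.

\begin{Lemma}\label{lem:prox}
For all $b\in D$ we have $\|x(b)-y(b)\|_1\le K$.
\end{Lemma}

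\begin{proof}
The vector $w=x(b)-y(b)$ lies in $\ker A$ and has at most $2d$ non-integral entries. There is no nonzero integer vector $g\in\ker A$ with each $g_i$ between $0$ and $w_i$. Indeed, we would have $x(b)-g\in\A(b)$ and $y(b)+g\in P(b)$, and thus both $g\prec0$ and $g\succ0$.

Split each term $w_ia_i$ of the sum $Aw=0$ into $\lfloor|w_i|\rfloor$ copies of $\operatorname{sign}(w_i)a_i$ and, if $w_i\notin\Z$, one fractional piece. Order all pieces by the Steinitz lemma for the maximum norm. The fractional pieces cut the sequence into at most $2d+1$ runs of whole pieces. A run of length $t$ has $t+1$ partial sums, including the one at its start, and they lie in one translate of $\Z^d$. They are distinct, since a repetition would give a vector $g$ as above. Hence $t+1\le(2d\Delta+1)^d$. So there are fewer than $K$ pieces in total, and their number is at least $\|w\|_1$.
\end{proof}

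\begin{Lemma}\label{lem:partition}
For each $c\in C$, the set $D$ is a disjoint union of finitely many cells $(r,\tau)$ with $\|r\|_\infty\le2dK\Delta$ on which $\kappa_c$ splits.
\end{Lemma}

\begin{proof}
Let $b\in D$, $y=y(b)$ and $J=\{i:y_i\ge K\}$. Define $u\in\Z^n_+$ by $u_i=\lfloor y_i\rfloor-K$ for $i\in J$ and $u_i=0$ otherwise. We assign to $b$ the pair
\[
r=b-Au,\qquad\tau=\{a_i:i\in J\}.
\]
The set $\tau$ is linearly independent. The vector $y-u\ge0$ has at most $d$ nonzero entries, all below $K+1$. Since $r=A(y-u)$, we get $\|r\|_\infty\le2dK\Delta$. In particular, only finitely many pairs occur.

Lemma~\ref{lem:prox} gives $x(b)\ge u$. Therefore $x(b)-u\in\A(r)$, so $r\in D$, and $(r,\tau)$ is a cell containing $b$. The unit vector $e_i$ lies in $\A(a_i)$, so $c_i\ge\kappa_c(a_i)$, and
\begin{equation}\label{split}
\kappa_c(b)=c^T(x(b)-u)+c^Tu\ge\kappa_c(r)+\sum_{i\in J}u_i\kappa_c(a_i).
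\end{equation}
By~\eqref{subadd}, equality holds.

It remains to show that every point $b'$ of this cell is assigned the same pair. Then the cells are disjoint, and \eqref{split} with equality says that $\kappa_c$ splits on them. Write $b'=r+Au'$ with $u'\in\Z^n_+$ supported on $J$. The point $y'=y-u+u'$ of $P(b')$ has the same support as $y$. If $y'+g\in P(b')$ for some $g\prec0$, then $y+\varepsilon g\in P(b)$ for small $\varepsilon>0$, contrary to the choice of $y$. Thus $y(b')=y'$. The entries of $y-u$ lie in $[K,K+1)$ on $J$ and below $K$ elsewhere. So the construction, applied to $b'$, returns $J$, $u'$ and $r$.
\end{proof}

There are too many cells with small roots to give the optimal exponent. We therefore thin out the roots in the directions of $\tau$.

\begin{Definition}
For each linearly independent set $\tau$ of columns, let $\Z\tau$ be the lattice it generates, and fix a set $T_\tau$ of representatives of $\Z^d/\Z\tau$. A cell $(r,\tau)$ is \emph{aligned} if $r=t+Kv$ for some $t\in T_\tau$ and $v\in\Z\tau$. Let $\mathcal C$ be the set of aligned cells with $\|r\|_\infty\le H$.
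\end{Definition}

\begin{Lemma}\label{lem:aligned}
For each $c\in C$ there is a subset $\mathcal C_c\subseteq\mathcal C$ that partitions $D$ and on whose members $\kappa_c$ splits.
\end{Lemma}

\begin{proof}
We show by induction on $s$ that a cell $(r,\tau)$ with $\tau=\{a^1,\dots,a^s\}$ is a disjoint union of finitely many aligned subcells whose roots $r'$ satisfy $\|r'-r\|_\infty\le\binom{s+1}2K\Delta$. For $s=0$ the cell is aligned.

For $s\ge1$, choose $t\in\{0,\dots,K-1\}^s$ such that $(r+\sum_jt_ja^j,\tau)$ is aligned. This subcell consists of the points $r+\sum_ju_ja^j$ with $u\ge t$. Every other point of the cell has a first index $i$ with $u_i<t_i$. For fixed $i$ and $u_i$, these points form the subcell
\[
\Bigl(r+\sum_{j<i}t_ja^j+u_ia^i,\ \tau\setminus\{a^i\}\Bigr).
\]
All roots used so far are within $sK\Delta$ of $r$. The induction hypothesis, applied to the subcells with $s-1$ directions, proves the claim.

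Now subdivide the cells of Lemma~\ref{lem:partition} in this way. The resulting roots have norm at most $2dK\Delta+\binom{d+1}2K\Delta\le H$.
\end{proof}

\begin{Lemma}\label{lem:count}
We have $\sum_{(r,\tau)\in\mathcal C}(1+|\tau|)\le(24d\Delta)^{d(d+1)}$.
\end{Lemma}

\begin{proof}
Fix $\tau$ with $|\tau|=s$. For the different cells $(r,\tau)\in\mathcal C$, the blocks
\[
\Bigl\{r+\sum_{a\in\tau}u_aa:u\in\{0,\dots,K-1\}^\tau\Bigr\}
\]
are pairwise disjoint, because the cells are aligned. Each block has $K^s$ integer points, all of norm at most $H+dK\Delta\le4d^2K\Delta$. So there are at most $(9d^2K\Delta)^d/K^s$ such cells. There are at most $K^s/s!$ sets $\tau$ of size $s$. The sum is therefore at most
\[
(9d^2K\Delta)^d\sum_{s\ge0}\frac{1+s}{s!}=2e\,(9d^2K\Delta)^d\le(54d^2K\Delta)^d .
\]
Finally, $K\Delta\le(3d\Delta)^{d+1}$ and $54d^2\le8^{d+1}$.
\end{proof}

\subsection{The reformulation}

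\begin{Theorem}\label{thm:main}
The mixed-integer fibers~\eqref{fiber} have an atlas of size
\[
N\le(24d\Delta)^{d(d+1)} .
\]
Hence every (mixed-)integer Minkowski program on these fibers is equivalent to an integer linear program~\eqref{ILP} in $N$ non-negative variables. The variables, and the at most $N$ equations $E\lambda=0$, depend only on $A$ and $I$.
\end{Theorem}

\begin{proof}
For each $(r,\tau)\in\mathcal C$ we introduce a coordinate $\Phi_{r,\tau}$ and coordinates $\Phi_{r,\tau,a}$ for $a\in\tau$. If $b=r+\sum_{a\in\tau}u_aa$ with $u\in\Z_+^\tau$, we put
\begin{equation}\label{Phi}
\Phi_{r,\tau}(b)=1,\qquad\Phi_{r,\tau,a}(b)=u_a .
\end{equation}
If $b$ is not in the cell, all these coordinates are zero. Lemma~\ref{lem:count} bounds the number $N$ of coordinates.

Given $c\in C$, we define a matrix $Z^c$. For a cell $(r,\tau)\in\mathcal C_c$, the column belonging to $\Phi_{r,\tau}$ is $r$, and the column belonging to $\Phi_{r,\tau,a}$ is $a$. All other columns are zero. Each $b\in D$ lies in exactly one cell of $\mathcal C_c$, so $Z^c\Phi(b)=b$ and $Z^c$ is a chart. It resolves $\kappa_c$, because $\kappa_c$ splits on that cell and $\kappa_c(0)=0$. By Lemma~\ref{lem:compare}, $\Phi$ is an atlas, and Theorem~\ref{thm:atlas} applies.
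\end{proof}

\begin{Remark}\label{rem:image}
If $\Pi$ is a linear map and $\kappa$ is admissible for $b\mapsto\Pi\A(b)$, then $S\mapsto\kappa(\Pi S)$ is admissible for $\A$. So the same reformulation serves all linear images of the fibers. This includes the polyhedra $\{y:My\le b\}$, which are images of the fibers of $(M,-M,\mathrm{Id})$ with $I=\emptyset$.
\end{Remark}

\begin{Remark}\label{rem:infinite}
Let $\kappa\colon\mathcal S\to\R\cup\{+\infty\}$ be additive, antitone and not identically $+\infty$. The first assertion of Lemma~\ref{lem:compare} still holds, since it is trivial for $\kappa(S)=+\infty$ and the proof applies otherwise. Let $L_\kappa\subseteq L$ be the span of $\{\Phi(b):\kappa(b)<+\infty\}$. The proof of Theorem~\ref{thm:atlas}, with a basis of $L_\kappa$ chosen from this set, gives a form $\ell_\kappa$ such that $\ell_\kappa(\Phi(b))=\kappa(b)$ whenever $\kappa(b)<+\infty$, and $\kappa(Z\lambda)\le\ell_\kappa(\lambda)$ on $L_\kappa\cap\Z^N_+$. A constraint involving $\kappa$ is thus modeled by one inequality and the equations of $L_\kappa$, with no new variables.
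\end{Remark}

\subsection{Computing the reformulation}
The space $L$ is defined by infinitely many vectors $\Phi(b)$. We show that those with small $b$ suffice.

\begin{Lemma}\label{lem:span}
Put $\theta=2dK\Delta$. For the atlas~\eqref{Phi}, the space $L$ is spanned by the vectors $\Phi(b)$ with $b\in D$ and $\|b\|_2\le dH+\theta+2\theta^2(d\Delta)^d$.
\end{Lemma}

\begin{proof}
The definition of $\Phi$ makes sense on all of $\Z^d$ and gives zero outside $D$. Let $g$ be a linear combination of the coordinates of $\Phi$ that does not vanish identically, and let $b$ have least Euclidean norm subject to $g(b)\ne0$. It suffices to show that $b$ satisfies the stated bound.

Let $G$ be the set of distinct columns $a$ with $|a^Tb|>\theta^2$, and let $\varepsilon_a$ be the sign of $a^Tb$. Any combination of distinct columns of $A$ with coefficients in $[-2,2]$ has Euclidean norm at most $\theta$. Consider the commuting difference operators
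\[
(\nabla_af)(x)=f(x)-2f(x-\varepsilon_aa)+f(x-2\varepsilon_aa),\qquad\nabla=\prod_{a\in G}\nabla_a .
\]
The value $(\nabla g)(b)$ is $g(b)$ plus multiples of values $g(b-w)$, where $w=\sum_{a\in G}k_a\varepsilon_aa$ and $0\ne k\in\{0,1,2\}^G$. Such a vector has $w^Tb>\theta^2\ge\|w\|_2^2$, so $\|b-w\|_2<\|b\|_2$. Hence $(\nabla g)(b)=g(b)\ne0$. It follows that $(\nabla f)(b)\ne0$ for some coordinate $f$ of $\Phi$, belonging to a cell $(r,\tau)$, say.

The function $f$ vanishes outside $r+\Z\tau$. At the point $r+\sum_{a\in\tau}u_aa$ it is a product of functions of the single $u_a$, each of which is the indicator of $u_a\ge0$ or is $\max\{u_a,0\}$. The second differences of these functions vanish for $|u_a|>2$. Each remaining operator $\nabla_a$, with $a\in G\setminus\tau$, shifts the support by $0$, $\varepsilon_aa$ or $2\varepsilon_aa$. Therefore
\[
b=r+w+v,\qquad\text{where }\|w\|_2\le\theta\text{ and }v=\sum_{a\in\tau\setminus G}u_aa .
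\]
We have $\|r+w\|_2\le dH+\theta$. So we may assume $\|b\|_2>\|r+w\|_2$, and then $\|v\|_2\le2\|b\|_2$. Cramer's rule and Hadamard's inequality give $|u_a|\le(d\Delta)^{d-1}\|v\|_2$ for $a\in\tau\setminus G$. For these columns $|a^Tb|\le\theta^2$, and so
\[
\|b\|_2^2=b^T(r+w)+b^Tv\le(dH+\theta)\|b\|_2+2\theta^2(d\Delta)^d\|b\|_2 .\qedhere
\]
\end{proof}

\begin{Corollary}\label{cor:compute}
In time $(2d\Delta)^{O(d^2)}$ plus a polynomial in the size of $A$, one can compute the matrix $E$ and points $b^1,\dots,b^s\in D$ of norm $(2d\Delta)^{O(d)}$ such that the $\Phi(b^j)$ form a basis of $L$. On $L$, the map $\pi$ and every form $\ell_\kappa$ are determined by the linear equations $\pi(\Phi(b^j))=b^j$ and $\ell_\kappa(\Phi(b^j))=\kappa(b^j)$.
\end{Corollary}

\begin{proof}
Discard repetitions among the integer columns and among the continuous columns; this changes neither $D$ nor $\Phi$. Every nonempty fiber has a point with at most $d$ non-integral entries. Splitting off the fractional parts shows that the monoid $D$ is generated by the columns together with the integer vectors of maximum norm at most $d\Delta$ in the cone of the continuous columns. These vectors are found by linear programming.

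Deciding whether $r\in D$ is now a standard-form integer program with $d$ rows and entries bounded by $d\Delta$. It can be solved in time $(2d\Delta)^{O(d)}(1+\|r\|_\infty)^2$ \citep{EW20}. Take the representatives $T_\tau$ given by Hermite normal forms. Then $\mathcal C$ can be listed by inspecting $(2d\Delta)^{O(d^2)}$ pairs $(r,\tau)$. Finally, evaluate $\Phi$ at the $(2d\Delta)^{O(d^2)}$ integer points of the ball in Lemma~\ref{lem:span}, and apply Gaussian elimination.
\end{proof}

As with a generating set, a functional therefore has to be evaluated only on a fixed finite list of fibers.

\subsection{The least number of variables}
If the number of inequalities is not restricted, the bound of Lemma~\ref{lem:rank} is attained for every matrix.

\begin{Theorem}\label{thm:exact}
For the fibers~\eqref{fiber}, the space $V$ is spanned by the value functions $\kappa_c$, $c\in C$, and there is a universal integer linear reformulation with exactly $\rho(\A)$ variables.
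\end{Theorem}

\begin{proof}
Let $V_0\subseteq V$ be the span of the value functions. Given $c\in C$, replace each column $z$ of the chart $Z^c$ by a vertex of $\conv\A(z)$ that minimizes $c$. This gives a non-negative rational matrix $Y$, with integer rows at the indices in $I$, such that $AY\Phi(b)=b$ and
\begin{equation}\label{selector}
\kappa_c(b)=c^TY\Phi(b)\qquad\text{for all }b\in D .
\end{equation}
Only finitely many matrices $Y$ arise. For each of them, let $C_Y$ be the set of all $c\in C$ that satisfy~\eqref{selector}. These sets are closed, and they cover the convex cone $C$, which is full-dimensional because it contains $\R^n_+$. The sets $C_Y$ with empty interior are nowhere dense, so the others already cover $C$. Let $\mathcal Y$ be the set of their matrices.

For $Y\in\mathcal Y$ the set $C_Y$ spans $\R^n$, so each entry of the function $Y\Phi$ lies in $V_0$. Put $\Psi(b)=(Y\Phi(b))_{Y\in\mathcal Y}$, and let $\Gamma$ be the group generated by $\Psi(D)$. Denominators in $\Gamma$ are bounded, so $\Gamma$ is a lattice, of rank at most $\dim V_0$. Let $F$ be the set of non-negative vectors in $\Gamma$. For $\mu=\sum_j\alpha_j\Psi(b^j)$ with $\alpha_j\in\Z$ and $b^j\in D$, define
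\[
\pi(\mu)=\sum_j\alpha_jb^j,\qquad\ell_\kappa(\mu)=\sum_j\alpha_j\kappa(b^j).
\]
If $\mu^Y$ denotes the block of $\mu$ that belongs to $Y$, then
\begin{equation}\label{blocks}
A\mu^Y=\sum_j\alpha_jb^j,\qquad c^T\mu^Y=\sum_j\alpha_j\kappa_c(b^j)\quad\text{for }c\in C_Y .
\end{equation}
The case $\mu=0$, together with Lemma~\ref{lem:compare}, shows that $\pi$ and $\ell_\kappa$ are well-defined homomorphisms on $\Gamma$.

Condition (U1) holds with the points $\Psi(b)$. If $\mu\in F$ and $b=\pi(\mu)$, then each block $\mu^Y$ is non-negative and integral on $I$, so it lies in $\A(b)$. By~\eqref{blocks}, $\kappa_c(b)\le\sum_j\alpha_j\kappa_c(b^j)$ for all $c\in C$, and Lemma~\ref{lem:compare} gives (U2). In the coordinates of a basis of $\Gamma$, the set $F$ consists of the integer points of a rational cone. We have found a universal integer linear reformulation with at most $\dim V_0$ variables. Lemma~\ref{lem:rank} now gives both assertions.
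\end{proof}

\section{The integer case: Lower bounds}\label{sec:lower}

In this section all variables are integer, and all fibers are finite.

\subsection{Arbitrary universal reformulations}
We find many characters of $\Z^d$ in the span of the value functions. The costs we use are subadditive functions on cyclic groups, as in \citet{Gom69}.

\begin{Theorem}\label{thm:lower}
Let the columns of $A$ be all nonzero vectors of $\{0,\dots,\Delta\}^d$. Every universal reformulation of its integer fibers has at least $\lfloor\Delta/1280\rfloor^{d(d+1)}$ variables.
\end{Theorem}

\begin{proof}
Let $s=\lfloor\Delta/1280\rfloor$; we may assume $s\ge1$. Put $M=(16s)^d$ and $Q=256s$, so that $5Q\le\Delta$. Let $\varphi$ be Euler's function. Consider pairs $(m,u)$ in which $m\le M$, $\varphi(m)\ge M/8$, and $u$ is a vector of $d$ units modulo $m$. Call such a pair \emph{good} if $u^Tx$ takes every value modulo $m$ on the integer vectors $x$ with $\|x\|_\infty<Q$.

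\emph{Step 1: There are at least $s^{d(d+1)}$ good pairs.}
Since $\sum_{p\text{ prime}}p^{-2}<1/2$, at least half of the pairs in $\{1,\dots,M\}^2$ are coprime. Hence $\sum_{m\le M}\varphi(m)\ge M^2/4$. The terms below $M/8$ contribute at most $M^2/8$, so at least $M/8$ numbers $m\le M$ have $\varphi(m)\ge M/8$. Fix one of them.

Let $x,x'$ be independent and uniform in $\{0,\dots,Q-1\}^d$, and let $p(u)$ be the probability that $u^Tx\equiv u^Tx'\pmod m$. With $f(t)=|Q^{-1}\sum_{j=0}^{Q-1}e^{2\pi\mathrm ijt}|^2$, orthogonality of characters gives
\[
m\,p(u)-1=\sum_{k=1}^{m-1}\prod_{i=1}^df(ku_i/m).
\]
Choose the units $u_i$ independently and uniformly. Fix $k$ and put $m'=m/\gcd(k,m)>1$. Modulo $1$, the number $ku_i/m$ is uniform on the $\varphi(m')$ reduced fractions with denominator $m'$. Moreover,
\[
\sum_{j=1}^{m'-1}f(j/m')=m'\Pr[x_1\equiv x_1'\ (\mathrm{mod}\ m')]-1\le\frac{m'\lceil Q/m'\rceil}{Q}-1\le\frac{m'}Q .
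\]
Since $m'/\varphi(m')\le m/\varphi(m)\le8$, the mean of $f(ku_i/m)$ is at most $8/Q$. So the non-negative quantity $m\,p(u)-1$ has mean at most $M(8/Q)^d=2^{-d}$, and at least half of the vectors $u$ satisfy $p(u)<2/m$. For these, the Cauchy--Schwarz inequality shows that $u^Tx$ takes more than $m/2$ values modulo $m$. Then $u^T(x-x')$ takes all values, and $(m,u)$ is good. The number of good pairs is thus at least $\frac12(M/8)^{d+1}\ge s^{d(d+1)}$.

\emph{Step 2: The rank is at least the number of good pairs.}
Let $U$ be the set of integer points in the cubes $[2Qt,3Qt]^d$, $t=1,2,\dots$. Let $(m,u)$ be good, and let $\gamma\colon\Z/m\Z\to\R$ satisfy $\gamma(0)=0$ and $\gamma(j)\in[1,2]$ for $j\ne0$. Give each column $a$ the cost $c_a=\gamma(u^Ta)$. We claim that
\begin{equation}\label{gamma}
\kappa_c(b)=\gamma(u^Tb)\qquad\text{for }b\in U .
\end{equation}
The inequality ``$\ge$'' holds because $\gamma$ is subadditive. Conversely, let $b\in[2Qt,3Qt]^d$, and put $v^0=0$ and $v^t=b$. Since the pair is good, there are integer vectors $v^1,\dots,v^{t-1}$ with $u^Tv^j\equiv0\pmod m$ and $\|v^j-jb/t\|_\infty\le Q$. Each difference $v^j-v^{j-1}$ lies in $[0,5Q]^d$, so it is a column or zero. The last difference costs $\gamma(u^Tb)$, and the others cost nothing. This proves~\eqref{gamma}.

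The functions $\gamma$ span all functions on $\Z/m\Z$ that vanish at $0$. So the complex span of the value functions, restricted to $U$, contains $\chi_{m,u}-1$, where $\chi_{m,u}(b)=e^{2\pi\mathrm iu^Tb/m}$. The characters $\chi_{m,u}$ of different pairs are distinct, and they are nontrivial because $\varphi(m)\ge M/8\ge2$. Hence the functions $\chi_{m,u}-1$ are linearly independent on $\Z^d$. They have a common period, and $U$ contains the integer points of arbitrarily large cubes, so they are independent on $U$. Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\subsection{Generating sets}
\citet{Kle22} uses base-$\Delta$ encodings to construct Graver basis elements of doubly exponential \emph{norm}. The same device, combined with division with remainder, bounds the \emph{number} of generators.

\begin{Theorem}\label{thm:gen}
For $d\ge1$ and $\Delta\ge2$ there is a matrix with $d$ rows and entries bounded by $\Delta$ such that every generating set of its integer fibers has at least $2^{\Delta^d/2}-1$ elements.
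\end{Theorem}

\begin{proof}
Put $M=\Delta^d-1$ and $\omega(b)=\sum_i\Delta^{i-1}b_i$. For $0\le a\le M$, let $v_a$ be the vector of base-$\Delta$ digits of $a$, so that $\omega(v_a)=a$. The columns of the matrix are $v_1,\dots,v_M$ and $g_i=\Delta e_i-e_{i+1}$ for $1\le i<d$. The $g_i$ form a basis of the lattice $\Z^d\cap\ker\omega$. We show that for each integer $1\le\beta<2^{\Delta^d/2}$, every generating set has an element $z$ with $\omega(z)=\beta$.

For $1\le a\le M$ write $\beta=q_aa+r_a$ with $0\le r_a<a$. Choose an integer $t$ so large that, for $b=\beta e_1+t\sum_ig_i$, all the vectors $b-q_av_a-v_{r_a}$ are non-negative integer combinations of the $g_i$. For each $a$ this gives a point of $\A(b)$ that uses, apart from $v_a$ and the $g_i$, at most one copy of one further column.

Let $\A(b)=\sum_j\A(z^j)$ be a decomposition into generators, listed with repetitions. The integers $\omega(z^j)$ are non-negative and have sum $\beta$. Splitting the point just described shows that, for each $a$, all but at most one of them are divisible by $a$. Suppose that none equals $\beta$. Then two of them, $\beta'$ and $\beta''$, are positive, and every $a\le M$ divides $\beta'\beta''$. The bound $\lcm(1,\dots,M)\ge2^{M-1}$ \citep{Far09} gives
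\[
2^{M-1}\le\beta'\beta''\le\beta^2/4 ,
\]
contrary to $\beta<2^{(M+1)/2}$.
\end{proof}

\section{Design of survivable networks}\label{sec:net}

\subsection{A formulation of singly exponential size}
Consider a digraph with $m$ arcs and $q$ commodities, and let $z\in\Z_+^{m+q}$ list the capacities and the demands. The \emph{path-cycle formulation} has a flow variable for each commodity and each of its source--sink paths, a flow variable for each commodity and each directed cycle, and a slack variable for each arc. It has one equation per arc and one per commodity. The routings thus form the fibers of a $0/1$ matrix with $m+q$ rows. The set $I$ consists of the flow variables of the commodities that must be routed integrally. The \emph{node-arc formulation} records only the slacks and the flow of each commodity on each arc. By flow decomposition, its sets of routings are linear images of these fibers.

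The survivability functionals of \citet{EKL06} are value functions. For a set $\sigma$ of arcs, let the cost $c$ of a path or cycle be its number of arcs in $\sigma$. The network survives the failure of $\sigma$, under complete rerouting, exactly if $\kappa_c(z)\le0$. Their partial failures of single arcs and their node failures reduce to constraints of the form in~\eqref{IMP}, the latter after adding one arc per commodity. More generally, a scenario may forbid an arbitrary set of paths, for instance those that are damaged or exceed a delay bound. One then takes for $c$ the indicator vector of that set.

\begin{Corollary}\label{cor:net}
For a digraph with $m$ arcs and $q$ commodities, each routed integrally or fractionally, both formulations have a universal integer linear reformulation with at most
\[
\bigl(24(m+q)\bigr)^{(m+q)(m+q+1)}
\]
variables and at most as many equations. Each survivability functional adds one inequality.
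\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d=m+q$ and $\Delta=1$, and Remark~\ref{rem:image}.
\end{proof}

\subsection{The number of irreducible networks}
The formulation of \citet{EKL06} has one variable for each irreducible network. On an acyclic digraph their truncation of circulations has no effect, and the irreducible networks form a generating set. The next theorem therefore bounds the size of that formulation from below.

\begin{Theorem}\label{thm:netlower}
For each $s\ge2$ there is an acyclic digraph with $6s+1$ arcs and $4s+1$ commodities such that, in both formulations, every generating set for the integral routings has $2^{\Omega(2^s/s)}$ elements. For these networks, Corollary~\ref{cor:net} needs only $2^{O(s^2\log s)}$ variables.
\end{Theorem}

\begin{proof}
Consider the following system in the $4s+1$ variables $x_*$ and $u_i,\bar u_i,v_i,w_i$, $0\le i<s$:
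\begin{align*}
x_*+u_i+\bar u_i+w_i&=\beta&&(0\le i<s),\\
x_*+v_i+w_i&=\beta&&(0\le i<s),\\
x_*+u_i+\bar u_i+v_i+w_{i+1}&=\beta&&(0\le i<s-1),\\
x_*+u_0+\dots+u_{s-1}&=\beta .
\end{align*}
We write it as $Mx=\beta\mathbf 1$, where $M$ is a $0/1$ matrix with $3s$ rows. Let $\beta$ be the product of an arbitrary set of primes from the interval $[2^{s-1},2^s)$.

One non-negative integer solution $x^*$ has $x_*=\beta$ and all other entries zero. For each prime $p\mid\beta$ there is another one, $x^p$. It has $x_*=0$, $v_i=2^i\beta/p$ and $w_i=\beta-v_i$, and $(u_i,\bar u_i)$ is $(v_i,0)$ or $(0,v_i)$ according as the $i$th binary digit of $p$ is $1$ or $0$. Suppose that an integer vector $x'$ satisfies $0\le x'\le x^p$ and $Mx'=\beta'\mathbf 1$. The first three groups of equations force its entries to satisfy $u_i+\bar u_i=v_i=2^iv_0$. The last equation then gives $\beta'=pv_0$, so $p\mid\beta'$.

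The digraph has nodes $0,\dots,3s$. For each row $t$ of $M$ there are two parallel arcs from $t-1$ to $t$, one of which is \emph{marked}. There is also a bypass arc from $0$ to $3s$. Each column $j$ of $M$ gives a commodity from $0$ to $3s$. Let $P_j$ be the path through all nodes that takes the marked arc in step $t$ exactly if $M_{tj}=1$. Let $z$ assign demand $\beta$ to each commodity, capacity $\beta$ to each marked arc, and capacity $(4s+1)\beta$ to all other arcs.

Each of the solutions $x=x^*$ and $x=x^p$ gives a routing in $\A(z)$: commodity $j$ sends $x_j$ units along $P_j$ and $\beta-x_j$ units along the bypass. The marked arcs have zero slack. Now let $\A(z)=\sum_l\A(z^l)$ be a decomposition into generators, and split this routing accordingly. In either formulation, the part in $\A(z^l)$ sends an integer amount $x'_j\le x_j$ of commodity $j$ along $P_j$, uses only the bypass otherwise, and has zero slack on the marked arcs. So the marked capacities of $z^l$ equal $Mx'$ for some integer vector $0\le x'\le x$.

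Taking $x=x^*$ shows that the marked capacities of $z^l$ have a common value $\beta_l$. Taking $x=x^p$ shows that $p\mid\beta_l$ for all $p\mid\beta$. Since $\sum_l\beta_l=\beta$, one generator has $\beta_l=\beta$. Different sets of primes thus give different generators. By the prime number theorem, the interval contains $\Omega(2^s/s)$ primes.
\end{proof}

\section*{Conclusions}
For mixed-integer fibers with a fixed number $d$ of rows, universal reformulations need $\Theta(\Delta^{d(d+1)})$ variables in the worst case, whereas generating sets need exponentially many. When $d$ grows, our upper and lower bounds differ by a factor $d^{O(d^2)}$. We do not know whether the factor $d$ in the base of Theorem~\ref{thm:main} can be removed. Our results concern the size and the construction of the formulations; we make no claim about the time needed to solve them. For a short list of value functions, the direct model with one copy of the fiber per functional remains smaller.

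\begin{thebibliography}{99}

\bibitem[Chen et~al.(2026)]{CMZ26}
L.~Chen, Y.~Mao, and G.~Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026.

\bibitem[Cslovjecsek et~al.(2021)]{CEPVW21}
J.~Cslovjecsek, F.~Eisenbrand, M.~Pilipczuk, M.~Venzin, and R.~Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. In \emph{ESA 2021}, LIPIcs 204, 33:1--33:14, 2021.

\bibitem[Cslovjecsek et~al.(2025)]{CKLPP25}
J.~Cslovjecsek, M.~Kouteck\'y, A.~Lassota, M.~Pilipczuk, and A.~Polak. Parameterized algorithms for block-structured integer programs with large entries. \emph{TheoretiCS}, 2025. arXiv:2311.01890.

\bibitem[Eisenbrand and Rothvoss(2025)]{ER25}
F.~Eisenbrand and T.~Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

\bibitem[Eisenbrand and Weismantel(2020)]{EW20}
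F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms}, 16(1):5:1--5:14, 2020.

\bibitem[Eisenschmidt et~al.(2006)]{EKL06}
E.~Eisenschmidt, M.~K\"oppe, and A.~Laugier. Integer Minkowski programs and the design of survivable networks. arXiv:math/0610836, 2006.

\bibitem[Eisenschmidt et~al.(2011)]{EHK11}
E.~Eisenschmidt, R.~Hemmecke, and M.~K\"oppe. Computation of atomic fibers of $\Z$-linear maps. \emph{Contrib. Discrete Math.}, 6(2):36--69, 2011.

\bibitem[Farhi(2009)]{Far09}
B.~Farhi. An identity involving the least common multiple of binomial coefficients and its application. \emph{Amer. Math. Monthly}, 116:836--839, 2009.

\bibitem[Gomory(1965)]{Gom65}
R.~E. Gomory. On the relation between integer and noninteger solutions to linear programs. \emph{Proc. Nat. Acad. Sci. USA}, 53:260--265, 1965.

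\bibitem[Gomory(1969)]{Gom69}
R.~E. Gomory. Some polyhedra related to combinatorial problems. \emph{Linear Algebra Appl.}, 2:451--558, 1969.

\bibitem[Grinberg and Sevast'yanov(1980)]{GS80}
V.~S. Grinberg and S.~V. Sevast'yanov. Value of the Steinitz constant. \emph{Funct. Anal. Appl.}, 14:125--126, 1980.

\bibitem[Henk et~al.(2003)]{HKW03}
M.~Henk, M.~K\"oppe, and R.~Weismantel. Integral decomposition of polyhedra and some applications in mixed integer programming. \emph{Math. Program.}, 94:193--206, 2003.

\bibitem[Ho\c{s}ten and Thomas(1999)]{HT99}
S.~Ho\c{s}ten and R.~R. Thomas. Standard pairs and group relaxations in integer programming. \emph{J. Pure Appl. Algebra}, 139:133--157, 1999.

\bibitem[Klein(2022)]{Kle22}
K.-M. Klein. About the complexity of two-stage stochastic IPs. \emph{Math. Program.}, 192:319--337, 2022.

\bibitem[Lassota and Ligthart(2026)]{LL26}
A.~Lassota and K.~Ligthart. Solving 4-block integer linear programs faster using affine decompositions of the right-hand sides. arXiv:2601.23083, 2026.

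\bibitem[Ligthart(2026)]{Lig26}
K.~Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

\bibitem[Maclagan(2001)]{Mac01}
D.~Maclagan. Antichains of monomial ideals are finite. \emph{Proc. Amer. Math. Soc.}, 129:1609--1615, 2001.

\bibitem[Meyer(1974)]{Mey74}
R.~R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. \emph{Math. Program.}, 7:223--235, 1974.

\bibitem[R{\aa}dstr\"om(1952)]{Rad52}
H.~R{\aa}dstr\"om. An embedding theorem for spaces of convex sets. \emph{Proc. Amer. Math. Soc.}, 3:165--169, 1952.

\bibitem[Stanley(1982)]{Sta82}
R.~P. Stanley. Linear Diophantine equations and local cohomology. \emph{Invent. Math.}, 68:175--193, 1982.

\bibitem[Stoer and Dahl(1994)]{SD94}
M.~Stoer and G.~Dahl. A polyhedral approach to multicommodity survivable network design. \emph{Numer. Math.}, 68:149--167, 1994.

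\bibitem[Yannakakis(1991)]{Yan91}
M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43:441--466, 1991.

\end{thebibliography}

\end{document}
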